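# Bound by Precedent: Reducing Deterministic Pareto Fronts to Single-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposition methods in multi-objective reinforcement learning aim to build a Pareto front from calls to a single-objective solver. For deterministic memory-based policies in general stochastic environments, the step from the solver to a point of the front has so far been heuristic. We give a black-box reduction for it. The solver is called once, on an ordinary MDP that chains $O(\tau^{-2}\log d)$ episodes of the environment and makes early decisions binding. Its answer is converted into a deterministic policy that is $\tau$-optimal for a given Lipschitz utility of the $d$ expected returns. The number of episodes does not depend on the states, the actions or the horizon. We prove that it is optimal for solvers of constant accuracy, and that no efficient reduction can work by scalarising single episodes. A second construction has polynomial size for fixed $d$, so that unmodified Q-learning provably approximates the deterministic Pareto front.

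**Keywords:** Reinforcement learning; Multi-objective; Deterministic policies; Reductions

## 1 Introduction

Many sequential decisions involve objectives that cannot all be maximised at once. A treatment protocol, for instance, weighs recovery against side effects and cost. Multi-objective reinforcement learning (MORL) presents the available trade-offs as a Pareto front of policies [5]. Where decisions must be audited, these policies are often required to be deterministic, and the front is then no longer convex.

Röpke et al. [15] proposed Iterated Pareto Referent Optimisation (IPRO), which assembles such a front from calls to a *Pareto oracle*. For stochastic policies they derive oracles with guarantees. For deterministic memory-based policies, their main target, they adapt deep learning algorithms and note that the adaptations are not aligned with the objective. The obstacle is that the best action after one history depends on what the policy does after all the others [2, 19]. This leaves a basic question open: can this front be obtained from ordinary single-objective reinforcement learning at all?

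We show that it can, provided that several episodes are scalarised together. The solver must then be stopped from using different policies in different episodes, which would amount to randomisation. We find that a small number of binding precedents is enough.

**Contributions.** We introduce the *precedent MDP*, which turns any single-objective solver into a Pareto oracle for deterministic memory-based policies. It needs only sampled episodes, and its error is $O(\sqrt{\log d/n})$ with $2n$ episodes in every environment (Theorem 4.1). We then give a variant of polynomial size for fixed $d$ (Theorem 5.1), which yields a model-free, value-based oracle. Finally, we prove lower bounds for all black-box reductions (Theorem 6.1). One episode never suffices, and for a solver of constant accuracy the number required is $\Theta(\tau^{-2}\log d)$.

## 2 Related work

For stochastic policies and concave utilities, a sequence of linear scalarisations is enough [10, 20]. The output is a mixture, so these reductions do not apply to deterministic policies. Adding the accrued reward to the state handles the expected utility of a single episode [7], which is a different objective unless the environment is deterministic. Pareto Conditioned Networks [14] are designed for deterministic environments. Vamplew et al. [19] showed that multi-objective Q-learning can miss the best deterministic policy under stochastic transitions, and Ding et al. [2] found limitations in several remedies. Skalse and Abate [17] show that one Markovian reward cannot express most multi-objective criteria. Our lower bound also covers memory, non-Markovian rewards and many adaptive calls.

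The closest algorithmic work is by McMahan [8, 9], who approximates deterministic constrained policies in polynomial time for a known tabular model and a constant number of constraints. His auxiliary MDP is defined through the transition probabilities, and so is not available from a simulator. The debts in Section 5 are a sampled form of his value demands, an idea that goes back to promised utilities [1].

Mutti et al. [11] study the utility of an average over finitely many trials, and use a history-extended MDP for a single trial. Our scoring episodes have that form, but precedents are needed to obtain a deterministic policy from them. Our rounding step is a quantitative form of purification in non-atomic models [3, 4]. Fixing a few sampled decisions so that the rest can be rounded independently is analogous to correlation rounding [13]. To our knowledge, no black-box reduction for this policy class was previously known.

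## 3 Preliminaries

**Problem setup.** A multi-objective MDP (MOMDP) $\mathcal M$ has finite sets of states $\mathcal S$ and actions $\mathcal A$, unknown transition probabilities, an initial state and a horizon $H$. A random start is modelled as a first transition. A history $h=(s_0,a_0,\dots,s_t)$ is *complete* if $t=H$. We write $p(h)$ for the product of its transition probabilities and ignore histories with $p(h)=0$.

Rewards are non-negative vectors, and a complete history has a return $G\in[0,1]^d$, where $d\ge2$. A discounted problem with rewards in $[0,1-\gamma]^d$ takes this form, up to error $\tau$, when truncated at $H=\lceil\ln(1/\tau)/(1-\gamma)\rceil$.

Let $\Pi$ be the set of deterministic memory-based policies, that is, maps from histories to actions. The expected return of $\pi\in\Pi$ is $v^\pi$. Its expected return when continuing from $h$, including the reward already accrued, is $v^\pi(h)$. We write $\succeq$ for the coordinatewise order, $\|\cdot\|$ for the maximum norm, and $L=\ln(2d)$. Tolerances lie in $(0,1]$.

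**Utilities and oracles.** A *utility* is a function $f:[0,1]^d\to\mathbb R$ that is 1-Lipschitz for $\|\cdot\|$. It need not be concave or monotone. We put $f^*=\max_{\pi\in\Pi}f(v^\pi)$. An example is the Chebyshev function $s_r(v)=\min_j(v_j-r_j)$ with referent $r$.

We use the gap form of a Pareto oracle [12]. A *$\tau$-oracle* receives $r$ and returns either a policy $\pi\in\Pi$ with $v^\pi\succeq r-\tau$, or False. It may return False only if no policy has $v^\pi\succeq r$. It may err with probability $\delta$. Unlike the idealised oracles of [15], it does not promise exact Pareto optimality.

**Wrappers and solvers.** An *$n$-episode wrapper* is a finite single-objective environment built on top of $\mathcal M$. During one of its own episodes it runs at most $n$ episodes of $\mathcal M$, possibly side by side, and it has no other access to the transition probabilities. We call a policy for a wrapper an *agent*. An agent $\sigma$ has expected reward $J(\sigma)$, and the optimum is $J^*$. A *$\zeta$-solver* returns an agent with $J(\sigma)\ge J^*-\zeta$.

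Agents may use memory. When we analyse a given agent, we fix its random seed at the start of each run and treat it as deterministic.

## 4 The precedent MDP

Formal proofs for this section are in Appendix A.

### 4.1 Algorithm overview

Two examples with $f(v)=\min(v_1,v_2)$ show what is needed. An action that returns $(1,0)$ or $(0,1)$ by a fair coin has utility $1/2$, although every single episode has utility zero. Episodes must therefore be averaged. However, if $(1,0)$ and $(0,1)$ are the returns of two different actions, an agent can alternate between them. Its average then has utility $1/2$, while every deterministic policy has utility zero. The precedent MDP $W_n$ averages episodes and prevents such alternation wherever it matters.

> **Algorithm 1.**
>
> *One episode of $W_n$*
> 1. Start with an empty table $T$.
> 2. Run $n$ *scouting* episodes of $\mathcal M$. At a history $h\in T$, execute the recorded action $a(h)$. At any other history, execute the agent's action and record it in $T$.
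> 3. Run $n$ *scoring* episodes in the same way, but record nothing new.
> 4. Pay $f(\hat v)$, where $\hat v$ is the mean return of the scoring episodes.
>
> *Extracting a policy from an agent $\sigma$*
>
> 5. Run $W_n$ once with $\sigma$. Let $\pi_i\in\Pi$ be the policy that $\sigma$, subject to $T$, follows in scoring episode $i$.
> 6. Give each history $e$ an independent uniform index $i(e)\in\{1,\dots,n\}$, fixed once and for all.
> 7. Return the policy $\pi$ that follows $T$ until it reaches a history $e\notin T$, and follows $\pi_{i(e)}$ from then on.

The state of $W_n$ consists of the table, the current history, an episode counter and the sum of the scoring returns. Hence $W_n$ is an ordinary MDP with action set $\mathcal A$ and horizon $2nH$. The policy $\pi_i$ can be evaluated at any history by presenting that history to $\sigma$ after the recorded run up to episode $i$.

### 4.2 Upper bounding the error

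**Theorem 4.1.** *For every MOMDP, utility $f$ and $n\ge1$, the following hold.*

1. *The optimal value of $W_n$ satisfies $J^*\ge f^*-\sqrt{L/(2n)}$.*
2. *For every agent, the extracted policy $\pi\in\Pi$ satisfies $\mathbb E\|v^\pi-\hat v\|\le1.6\sqrt{L/n}$.*

*Consequently, one call to a $\zeta$-solver yields a deterministic policy with*
$$\mathbb E f(v^\pi)\ \ge\ f^*-\zeta-2.4\sqrt{L/n}.$$

*Proof sketch.* After scouting, two independent episodes leave the table at the same incomplete history with probability $O(1/n)$, whatever the agent does. The scoring policies differ only beyond those histories. Their average can therefore be imitated by assigning one of them to each such history. ∎

The proof uses neither the Markov property of $\mathcal M$ nor the additivity of returns. The theorem thus also holds for partially observable environments and for any $d$ statistics of a trajectory with values in $[0,1]$.

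### 4.3 Obtaining a Pareto front

A coarse solver is already enough for a Pareto oracle, if the reward is replaced by an indicator.

**Corollary 4.2.** *A $\tau$-oracle can be implemented with one call to a $\frac14$-solver, on an $O(\tau^{-2}\log d)$-episode wrapper with rewards in $\{0,1\}$. The remaining work, including queries to the agent, is polynomial in $H$, $d$, $1/\tau$, $\log(1/\delta)$ and the size of one state, action and reward.*

**Corollary 4.3.** *Let $\Gamma=\lfloor1/\tau\rfloor+1$. Then $\Gamma^d-(\Gamma-1)^d$ calls to a $\tau$-solver, on wrappers $W_n$ with $n=\lceil6L/\tau^2\rceil$, yield a set of deterministic policies with the following property. With probability $1-\delta$, for every $\pi'\in\Pi$ the set contains a policy $\pi$ with $v^\pi\succeq v^{\pi'}-5\tau$.*

The number of calls has the same form as the iteration bound of IPRO [15, Theorem 4.3], but each call is now to an unconstrained single-objective solver.

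## 5 A wrapper of polynomial size

A state of $W_n$ is short to write down, but there are exponentially many of them. We now remove the table from the state. Formal proofs are in Appendix B.

### 5.1 Construction

**Binary outcomes.** We add the time and the accrued reward to the state, so that $G$ is a function of the final state. We also reveal each successor state one bit at a time, with a dummy action between bits. The result is an equivalent MOMDP whose *nodes* are states, or triples of a state, an action and a prefix of the successor. It has $O(|\mathcal S|^2|\mathcal A|)$ nodes, and every action has two outcomes $z\in\{0,1\}$. Histories in this section refer to this MOMDP.

**Groups and debts.** The wrapper $C_{n,m}$ runs $n\ge2$ *scouts* and $m$ *scorers* side by side. It tracks a *group* $(x,N,M,B,u)$ of $N$ scouts and $M$ scorers that share a history ending in node $x$. The integer $B\ge N$ is a sampling weight. The *debt* $u\in\mathbb R^d$ is the total return that the group still owes.

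The agent first names $u_0\in\{0,\dots,m\}^d$ and is paid $f(u_0/m)$. The first group is $(x_0,n,m,n,u_0)$, where $x_0$ is the initial node. Play then proceeds in rounds.

1. The agent chooses an action at $x$, and the scouts execute it. Let $N_z$ of them obtain outcome $z$, which leads to node $x_z$. The outcome is *live* if $N_z\ge2$ and $x_z$ is not terminal.
2. The scorers execute the same action one at a time. Those with a live outcome $z$ wait, and $M_z$ counts them. Any other scorer is *released*: the agent steers it to the end, and its return is subtracted from $u$ before the next scorer moves.
3. If no outcome is live, the episode ends with reward $-\frac{n}{Bm}\|u\|$. If only $z$ is live, play continues with $(x_z,N_z,M_z,B,u)$. If both are live, the group *splits* and the agent names $w\in\{0,\dots,m\}^d$. Play continues with $(x_1,N_1,M_1,N_1,w)$ with probability $N_1/B$, and with $(x_0,N_0,M_0,B-N_1,u-w)$ otherwise.

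In step 3, $x_0$ and $x_1$ are the two successor nodes from step 1. The wrapper is an MDP whose state holds at most two nodes, one action, a constant number of counters and the debt.

**Extraction.** A *full run* of an agent follows both continuations at every split, and in each of them the agent sees only the events leading to it. The table $T$ records the action chosen in each round. Let $e$ be a history reached from $h\in T$ by an outcome that is not live. For each scorer that moved at $h$, the agent determines how that scorer would have been steered had it been released at $e$. We fix one of these continuations uniformly at random, independently for each $e$, and use an arbitrary one if no scorer moved at $h$. The extracted policy follows $T$ and then the continuation fixed for $e$.

### 5.2 Guarantees

**Theorem 5.1.** *Let $n=\lceil L/\tau^2\rceil$ and $m=\lceil dn/\tau^2\rceil$. For every MOMDP and utility, one call to a $\zeta$-solver on $C_{n,m}$ yields $\pi\in\Pi$ with $\mathbb Ef(v^\pi)\ge f^*-\zeta-4\tau$.*

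*Proof sketch.* In expectation, the final reward charges the unpaid debts of all branches of the full run, so an agent gains nothing by promising too much. The scouts make the table fine enough for rounding. The agent also sees the scorer counts and could exploit their fluctuations. A potential argument bounds this advantage by $\sqrt{n/m}$, for any horizon. ∎

**Corollary 5.2.** *Fix $d$. Scalar Q-learning with the exploration bonus of Jin et al. [6], run on $C_{n,m}$ with rounded rewards, yields $\pi\in\Pi$ with $\mathbb Ef(v^\pi)\ge f^*-7\tau$ after $\mathrm{poly}(|\mathcal S|,|\mathcal A|,H,1/\tau)$ episodes.*

Repeating this over the referents of Corollary 4.3 approximates the whole front. Model-based polynomial bounds already follow from [9]. The new point is that an unmodified model-free method succeeds in the setting where [2, 19] observed failures.

## 6 The number of episodes

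Formal proofs for this section are in Appendix C.

### 6.1 Formalisation

A *reduction* is a randomised algorithm that may run episodes of $\mathcal M$, submit wrappers with rewards in $[0,1]$ to a solver, and query the returned agents. It finishes by running its output policy once, if it has one. It must be correct for every $\zeta$-solver.

A reduction has *cost* $Q$ if it always uses at most $Q$ episodes and $Q$ submissions, and receives at most $Q$ bits in total. In particular, polynomial time implies polynomial cost. A wrapper is *open* if it shows the agent every state of $\mathcal M$ as soon as it is reached, and exchanges at most $Q$ bits with the agent per episode. The precedent MDP is open for a polynomial $Q$.

### 6.2 Lower bounds

**Theorem 6.1.** *Let $k$ be sufficiently large, let $\tau\le1/24$, and suppose that $d,n,1/\tau,1/\zeta\le2^{k/20}$. Consider a reduction that uses $n$-episode wrappers and implements a $\tau$-oracle with $\delta=1/3$. It is required to work on MOMDPs with two actions, horizon at most $2k+1$ and states of $O(k+d)$ bits. Its cost exceeds $2^{k/20}$ in each of the following cases:*

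- *(a) $n=1$;*
- *(b) $\cosh(16n\tau^2)\le1+\lfloor d/2\rfloor\zeta^2$;*
- *(c) all its wrappers are open and $n\le\big(1152\,\tau^2\ln(16/\zeta)\big)^{-1}$.*

*Proof sketch.* One acceptable choice is hidden among exponentially many decoys. Over $n$ episodes, a mixture of decoys can imitate it. Some decoy is therefore nearly optimal in each submitted wrapper, and the solver need never reveal the acceptable choice. ∎

Case (a) excludes every black-box scheme that reshapes the reward or augments the state of a single episode, even with an exponentially accurate solver. With $\zeta=1/4$, case (b) gives $n=\Omega(\tau^{-2}\log d)$, which matches Corollary 4.2. Case (c) shows that, for open wrappers, a polynomially accurate solver cannot improve the dependence on $\tau$ by more than a logarithmic factor. The theorem does not cover methods that alter the learner itself, such as the vector-valued oracles of [15].

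## 7 Conclusion

Approximating the Pareto front of deterministic memory-based policies reduces to single-objective reinforcement learning. With a solver of constant accuracy, the price is $\Theta(\tau^{-2}\log d)$ episodes of the environment per episode of the solver.

Our results are theoretical. The polynomial in Corollary 5.2 has high degree, and we have not tested how deep solvers perform on either wrapper. We leave open whether a wrapper of polynomial size can attain the optimal number of episodes, and whether one can preserve structure such as linear transitions.

## A Theoretical results for the precedent MDP

### A.1 Definitions

A *table* is a prefix-closed set $T$ of incomplete histories, each with a recorded action, whose members use only recorded actions. An *exit* is a history $e\notin T$ that uses only recorded actions and has all its proper prefixes in $T$. Every episode that obeys $T$ passes through exactly one exit, and passes through $e$ with probability $p(e)$. Define
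$$\Phi(T)=\sum_{e\text{ an incomplete exit}}p(e)^2 .$$

We use a standard consequence of Hoeffding's lemma. Let $X_1,X_2,\dots$ be finitely many martingale differences in $\mathbb R^d$. If each coordinate of $X_i$ lies, given the past, in an interval of fixed length $c_i$, then
$$\mathbb E\Big\|\sum_iX_i\Big\|\le\sqrt{\tfrac L2\textstyle\sum_ic_i^2}.\tag{1}$$

### A.2 Supporting lemmas

**Lemma A.1.** *Fix a table $T$ and, for each exit $e$, a distribution $\nu_e$ on $\Pi$. Draw $\pi_e\sim\nu_e$ independently. Let $\pi$ follow $T$ and continue with $\pi_e$ from exit $e$. Put $y(e)=\mathbb E\,v^{\pi_e}(e)$ and $\bar v=\sum_ep(e)y(e)$. Then $\mathbb E\|v^\pi-\bar v\|\le\sqrt{L\Phi(T)/2}$.*

*Proof.* We have $v^\pi=\sum_ep(e)v^{\pi_e}(e)$. The terms are independent, each has coordinates in $[0,p(e)]$, and those of complete exits are constant. Apply (1). ∎

**Lemma A.2.** *For every agent, the table after $n$ scouting episodes satisfies $\mathbb E\Phi(T)\le3/(2n+3)$.*

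*Proof.* Let $\Phi_i$ be the value of $\Phi$ after episode $i$, and condition on the run before episode $i$. During that episode the agent follows a fixed policy in $\Pi$. Suppose the episode passes through an incomplete exit $e$ and continues along the trajectory $\omega_1$. All incomplete prefixes of $\omega_1$ are then in the table, and $e$ is replaced by new exits below it.

Let $\omega_2,\omega_3$ be further independent continuations of $e$ under the same policy. The sum of $(p(e')/p(e))^2$ over the new incomplete exits $e'$ is the probability, given $\omega_1$, that $\omega_2$ and $\omega_3$ pass through the same such exit. In that event they share a strictly longer prefix with each other than either does with $\omega_1$. At most one of the three pairs can have this property, so by symmetry the event has probability at most $1/3$.

A complete exit changes nothing. Summing over the incomplete exits gives
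$$\mathbb E[\Phi_i\mid\text{past}]\le\Phi_{i-1}-\tfrac23\sum_ep(e)^3\le\Phi_{i-1}-\tfrac23\Phi_{i-1}^2,$$
by Cauchy–Schwarz and $\sum_ep(e)\le1$. By Jensen's inequality, $\phi_i=\mathbb E\Phi_i$ satisfies $\phi_i\le\phi_{i-1}-\frac23\phi_{i-1}^2$. Hence either $\phi_i=0$ or $1/\phi_i\ge1/\phi_{i-1}+2/3$. The claim follows from $\phi_0\le1$. ∎

### A.3 Proof of Theorem 4.1

An agent that always follows an optimal $\pi^*\in\Pi$ is never overruled by the table. Its scoring returns are independent with mean $v^{\pi^*}$. Part 1 follows from (1) and the Lipschitz property.

For part 2, let $G_i$ be the return of scoring episode $i$. The policy $\pi_i$ is determined before that episode, so the vectors $G_i-v^{\pi_i}$ are martingale differences. With $\bar v=\frac1n\sum_iv^{\pi_i}$, inequality (1) gives $\mathbb E\|\hat v-\bar v\|\le\sqrt{L/(2n)}$.

Every $\pi_i$ obeys $T$, and therefore
$$\bar v=\sum_ep(e)\,\frac1n\sum_iv^{\pi_i}(e).$$
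Condition on the run and apply Lemma A.1 with $\nu_e$ uniform on $\pi_1,\dots,\pi_n$. Lemma A.2 and Jensen's inequality give $\mathbb E\|v^\pi-\bar v\|\le\sqrt{3L/(4n)}$. Since $\sqrt{1/2}+\sqrt{3/4}<1.6$, part 2 follows.

Finally, $\mathbb Ef(v^\pi)\ge J(\sigma)-1.6\sqrt{L/n}$, and $J(\sigma)\ge J^*-\zeta$. Combining these with part 1 gives the last claim. ∎

The indices $i(e)$ can be drawn on first use and stored. They can also be replaced by a $2\lceil L\rceil$-wise independent hash function with a short seed. This preserves the moments of order $2\lceil L\rceil$ in Lemma A.1, and these give its bound up to a constant factor.

### A.4 Proofs of Corollaries 4.2 and 4.3

*Corollary 4.2.* Take $n=\lceil1024L/\tau^2\rceil$, and pay $1$ if $\hat v\succeq r-\tau/4$ and $0$ otherwise. Suppose that some policy has value $\succeq r$. By (1) and Markov's inequality, following it earns at least $7/8$. The solver's agent therefore earns at least $5/8$.

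Part 2 of Theorem 4.1 does not depend on the reward, and gives $\Pr(\|v^\pi-\hat v\|>\tau/4)\le1/5$. Thus one extraction has $v^\pi\succeq r-\tau/2$ with probability above $1/3$.

Extract $O(\log(1/\delta))$ policies independently, and estimate each value to within $\tau/4$ by sampling. Return a policy whose estimate is $\succeq r-3\tau/4$, or False if there is none. The answer is correct with probability $1-\delta$. ∎

*Corollary 4.3.* Use $f=s_r$ for every $r\in\{0,\tau,\dots,(\Gamma-1)\tau\}^d$ that has a zero coordinate. The shortfall $f^*-f(v^\pi)$ is non-negative and has mean at most $2\tau$. It is thus at most $4\tau$ with probability at least $1/2$. Keep $\lceil\log_2(\Gamma^d/\delta)\rceil$ independent extractions per referent. With probability $1-\delta$, every referent then has a policy with shortfall at most $4\tau$.

Given $v=v^{\pi'}$, let $c=\min_jv_j$ and round $v-c$ down to a grid point $r$. This point has a zero coordinate, and $s_r(v)\ge c$. The corresponding policy satisfies $v^\pi\succeq r+c-4\tau\succeq v-5\tau$. ∎

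## B Theoretical results for the polynomial wrapper

### B.1 Definitions

Consider a full run of $C_{n,m}$, with continuations processed depth first. It ends in *branches* $c$ with final debts $u_c$. The last rounds of different branches involve disjoint sets of at least two scouts, so there are at most $n/2$ branches. Every scorer is released exactly once, and $\hat v$ denotes their mean return.

For $h\in T$, let $M(h)$ be the number of scorers in the round at $h$, and put $D(h)=M(h)-mp(h)$. For an exit $e$, let $h_e\in T$ be its parent and $q_e=p(e)/p(h_e)$.

### B.2 Supporting lemmas

**Lemma B.1.** *Every agent satisfies $J(\sigma)=\mathbb E\big[f(u_0/m)-\frac1m\sum_c\|u_c\|\big]\le\mathbb Ef(\hat v)$.*

*Proof.* From a group of weight $B$, the expected final reward of the wrapper is $-\frac n{Bm}\mathbb E\sum_c\|u_c\|$, where the sum is over the branches below that group. This follows by backward induction, because at a split a continuation of weight $B'$ is chosen with probability $B'/B$. The first group has $B=n$, which gives the equality.

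Splits preserve the total debt, so $\sum_cu_c=u_0-m\hat v$. The inequality follows from the triangle inequality and the Lipschitz property. ∎

**Lemma B.2.** *For every agent, $\mathbb E\Phi(T)\le2/(n+1)$ and $\mathbb E\sum_eq_e|D(h_e)|\le\sqrt{m(n-1)}$.*

*Proof.* Condition on the start of a round at $h$, with counts $N\ge2$ and $M$, and write $D=D(h)$. Let $q_0,q_1$ be the outcome probabilities of the chosen action, omitting an outcome of probability zero. We prove both bounds by backward induction.

*First bound.* We claim that the sum of $(p(e)/p(h))^2$ over the incomplete exits below $h$ has expectation at most $2/(N+1)$. Given $N_z$, outcome $z$ contributes at most $2q_z^2/(N_z+1)$. This holds by induction if $z$ is live, and directly if $N_z\le1$ or $x_z$ is terminal. As $N_z$ is binomial,
$$\mathbb E\frac1{N_z+1}=\frac{1-(1-q_z)^{N+1}}{(N+1)q_z}\le\frac1{(N+1)q_z}.$$
Summing over $z$ proves the claim.

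*Second bound.* We claim that the sum of $q_e|D(h_e)|$ over the exits below $h$ has expectation at most $\sqrt{D^2+M(N-1)}$. Condition also on $N_0,N_1$. An outcome that is not live contributes $q_z|D|$.

For a live outcome, $M_z$ is binomial with parameters $M$ and $q_z$, and the new discrepancy is $q_zD+(M_z-q_zM)$. By induction and Jensen's inequality, this outcome contributes at most
$$\sqrt{q_z^2D^2+Mq_z(1-q_z)+Mq_z(N_z-1)}.$$
In both cases the contribution is at most $\sqrt{q_z}\sqrt{q_zD^2+M\psi_z}$, where
$$\psi_z=(N_z-1)^++(1-q_z)\mathbf 1[N_z\ge2].$$
By Cauchy–Schwarz, the total is at most $\sqrt{D^2+M(\psi_0+\psi_1)}$. By Jensen's inequality, it remains to show $\mathbb E(\psi_0+\psi_1)\le N-1$.

Let $F$ be the event that both outcomes occur among the scouts. Then $\sum_z(N_z-1)^+=N-1-\mathbf 1_F$. Moreover, $N_z\ge2$ implies that some scout other than the first obtains $z$. Hence $(1-q_z)\Pr(N_z\ge2)$ is at most the probability that the first scout obtains $1-z$ and another obtains $z$. These two events partition $F$, which proves the claim.

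At the root, $D=0$, $M=m$ and $N=n$. ∎

**Lemma B.3.** *The optimal value satisfies $J^*\ge f^*-n/m-\sqrt{dn/(8m)}$.*

*Proof.* Let $\pi^*$ be optimal and write $v^*$ for $v^{\pi^*}$. The agent follows $\pi^*$ everywhere and names $u_0=\lfloor mv^*\rfloor$. At a split it names $w=\lfloor M_1v^*(h_1)\rfloor$, where $h_1$ is the history for outcome $1$.

Assign an account to the first group. At a split, outcome $0$ keeps the account and outcome $1$ opens a new one, so accounts correspond to branches. The *balance* of an account is its debt minus the sum of $v^*(h)$ over the current histories of its unfinished scorers. The final balance is $u_c$.

A step of a scorer changes the balance of its account by a martingale difference. Subtracting the return of a finished scorer does not change it. Rounding contributes norm at most $1$ initially, and at most $1$ to each of two accounts per split. Therefore $u_c=Y_c+\rho_c$, where $Y_c$ sums the martingale differences and $\sum_c\|\rho_c\|\le n-1$.

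The account of each step is known before that step is taken. By orthogonality of martingale differences,
$$\mathbb E\sum_c\|Y_c\|_2^2=m\,\mathbb E\|G-v^*\|_2^2\le dm/4 .$$
There are at most $n/2$ accounts, so $\mathbb E\sum_c\|Y_c\|\le\sqrt{dnm/8}$. Now use Lemma B.1 and $f(u_0/m)\ge f^*-1/m$. ∎

### B.3 Proof of Theorem 5.1

Let $\nu_e$ be the distribution on continuations used in the extraction, and define $y(e)$ and $\bar v$ as in Lemma A.1.

For each move of a scorer in step 2 of a round, let $X$ be its return if that move releases it, and zero otherwise. The variables $X$ sum to $m\hat v$. Their conditional means, each given the run before the move, sum to $\sum_eM(h_e)q_ey(e)$. Each scorer is released once, so $\sum\|X\|_2^2\le dm$. Orthogonality gives
$$\mathbb E\Big\|m\hat v-\sum_eM(h_e)q_ey(e)\Big\|\le\sqrt{dm}.$$
Since $y(e)\in[0,1]^d$, we also have
$$\Big\|\sum_eM(h_e)q_ey(e)-m\bar v\Big\|\le\sum_eq_e|D(h_e)|.$$
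Lemmas A.1 and B.2 now give
$$\mathbb E\|v^\pi-\hat v\|\le\sqrt{d/m}+\sqrt{n/m}+\sqrt{L/n}.$$
By Lemmas B.1 and B.3,
$$f^*-\mathbb Ef(v^\pi)\le\zeta+\frac nm+\sqrt{\frac{dn}{8m}}+\sqrt{\frac dm}+\sqrt{\frac nm}+\sqrt{\frac Ln}.$$
For the stated $n$ and $m$, the last five terms sum to less than $4\tau$. ∎

### B.4 Proof of Corollary 5.2

Round each reward down to a multiple of $1/\kappa$, where $\kappa=\lceil H/\tau\rceil$. This moves every value by at most $\tau$ and costs $2\tau$ in the guarantee. Adding time and accrued reward multiplies the number of states by at most $(H+1)(\kappa+1)^d$. Debts have coordinates in $\kappa^{-1}\mathbb Z$, and $\|u\|\le mn$ because there are fewer than $n/2$ splits.

For fixed $d$, the wrapper therefore has polynomially many states, actions and steps. After subtracting $f(0)$ from the first payment, its rewards have magnitude at most $n^2$. We pad its episodes to equal length and rescale the rewards to $[0,1]$.

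Consider an episodic MDP with $S'$ states, $A'$ actions, horizon $H'$ and rewards in $[0,1]$. With probability $1-\delta$, Q-learning with Hoeffding bonuses has regret $O\big(\sqrt{H'^4S'A't\log(S'A't/\delta)}\big)$ over $t$ steps [6, Theorem 1]. After polynomially many episodes, the greedy policy of a uniformly chosen episode thus has expected suboptimality at most $\tau$ in the original scale. Apply Theorem 5.1 conditionally on this agent and take expectations. ∎

## C Theoretical results for the lower bounds

### C.1 Definitions

Our MOMDPs start with $k$ deterministic binary choices, which select one of $K=2^k$ *arms*. The dynamics after an arm is reached are given by its *specification*. One uniformly random arm has a specification drawn from a law $\mathcal F$, and is called *fair*. The others are *decoys*, drawn independently from a law $\mathcal D$.

For the analysis, an arm may also be *blocked*. Playing a blocked arm ends the wrapper's episode with reward zero.

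### C.2 Supporting lemma

**Lemma C.1.** *Consider a reduction of cost $Q$, and let $\eta\in(0,1]$. Suppose that for every wrapper it can submit, every arm $a$, and every way of making the other arms decoys or blocked, there is a number $V$ such that:*

- *(i) if $a$ is drawn from $\mathcal D$, the optimal value is at least $V$ with probability at least $\eta$;*
- *(ii) if $a$ is drawn from $\mathcal F$, the optimal value exceeds $V+\zeta/2$ with probability at most $1/(20Q)$.*

*If $K\ge1000nQ^3/(\eta\zeta)$, then there is a randomised choice of $\zeta$-solver under which the reduction plays the fair arm with probability less than $1/2$.*

*Proof.* Fix the coins of the reduction. It has at most $2^Q$ possible runs, so its submissions come from a fixed set of at most $4^Q$ wrappers.

Let $\omega$ be an environment in which all arms are independent decoys. Obtain $\omega'$ by redrawing a uniform arm $a$ from $\mathcal F$. For each wrapper $w$, fix an agent $\sigma_w$ that is optimal in $\omega$. In $\omega'$, the solver returns $\sigma_w$ whenever it is within $\zeta$ of optimal, and an optimal agent otherwise.

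The *reference run* is the run in $\omega$ with answers $\sigma_w$. It is independent of $a$ and of the fair specification. The real run can be coupled to agree with it until it plays $a$, or submits a wrapper for which $\sigma_w$ is not within $\zeta$ of optimal in $\omega'$. The first event has probability at most $Q/K\le0.001$. We bound the second.

Put $t=\lceil5Q/\eta\rceil$ and $b=10Qt\le60Q^2/\eta$. Let $\mathcal B$ be a uniform set of $b$ arms containing $a$. For a wrapper $w$ and $a'\in\mathcal B$, let $V_{a'}$ be the number in the hypothesis when $\mathcal B\setminus\{a'\}$ is blocked and the arms outside $\mathcal B$ are as in $\omega$. These numbers do not depend on the specifications inside $\mathcal B$. Order $\mathcal B$ by decreasing $V_{a'}$, breaking ties by name. We discard three events.

1. For some wrapper in the fixed set, none of the first $t$ arms attains its number $V_{a'}$ with its specification in $\omega$. By (i) and independence, this has probability at most $4^Qe^{-\eta t}<0.03$.
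2. For some wrapper in the reference run, $a$ is among the first $t$ arms. As $a$ is uniform in $\mathcal B$, this has probability at most $Qt/b=0.1$.
3. For some wrapper in the reference run, the fair arm has value above $V_a+\zeta/2$ when $\mathcal B\setminus\{a\}$ is blocked. By (ii), this has probability at most $0.05$.

Blocking arms cannot increase the optimal value. Outside events 1 and 2, each submitted wrapper therefore has $V_a\le J^*_\omega$.

Let $\alpha$ be the probability that a fixed optimal agent for $\omega'$ plays an arm in $\mathcal B\setminus\{a\}$. Let $\beta$ be the probability that $\sigma_w$ plays $a$ in $\omega$. Outside the three events,
$$J^*_{\omega'}\le V_a+\zeta/2+\alpha\le J^*_\omega+\zeta/2+\alpha\le J_{\omega'}(\sigma_w)+\zeta/2+\alpha+\beta .$$
A wrapper plays at most $n$ arms. Averaging over $\mathcal B$ gives $\mathbb E\alpha\le nb/K$, and averaging over $a$ gives $\mathbb E\beta\le n/K$. By Markov's inequality, the probability that $\alpha+\beta>\zeta/2$ for some submitted wrapper is at most $4nbQ/(\zeta K)\le0.24$.

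The five probabilities sum to less than $1/2$. ∎

### C.3 Proof of Theorem 6.1, cases (a) and (b)

Suppose that $Q\le2^{k/20}$, and let $\ell=\lfloor d/2\rfloor$. An arm draws $x\in\{\pm1\}^\ell$, and its return has the coordinates $(1+x_j)/2$ and $(1-x_j)/2$ for $j\le\ell$. If $d$ is odd, the last coordinate is $1/2$.

The fair arm has the uniform law $\mu$. A decoy has a uniform type $(j,z)\in\{1,\dots,\ell\}\times\{\pm1\}$ and law $\mu_{j,z}(x)=\mu(x)(1+4\tau zx_j)$. The fair arm attains the referent $r=(\frac12,\dots,\frac12)$, while every decoy has a coordinate with mean $\frac12-2\tau$. A $\tau$-oracle must therefore select the fair arm.

Let $\bar\mu$ be the average of the $2\ell$ product laws $\mu_{j,z}^{\otimes n}$. Expanding the square of its density gives
$$\chi^2(\bar\mu\,\|\,\mu^{\otimes n})=\frac1\ell\left(\frac{(1+16\tau^2)^n+(1-16\tau^2)^n}2-1\right).$$
This is zero in case (a). In case (b) it is at most $(\cosh(16n\tau^2)-1)/\ell\le\zeta^2$. In both cases the total variation distance is at most $\zeta/2$.

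Fix a wrapper, an arm $a$ and the other arms. Let $V$ be the largest optimal value over the decoy types of $a$, so that (i) holds with $\eta=1/d$. The reward of any fixed agent is a $[0,1]$-valued function of $n$ draws from $a$ and of independent randomness. Its mean under $\mu^{\otimes n}$ exceeds its mean under $\bar\mu$ by at most $\zeta/2$, and the latter is at most $V$. Thus (ii) holds.

For large $k$, Lemma C.1 applies and contradicts the success probability $2/3$. ∎

### C.4 Proof of Theorem 6.1, case (c)

Here the decoys behave like semi-random sources [16]. The entropy step follows the idea behind presampling [18], that few bits say little about a random entry of a long list.

**The arms.** Suppose again that $Q\le2^{k/20}$. We use two objectives and set any others to zero. An arm is a list $\xi$ with one entry $\xi_s$ for each of $K$ *situations* $s$. After the arm is reached, a uniform situation is drawn and observed. The policy then enters a $k$-bit string in $k$ steps.

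An entry consists of one or two *keys*, which are independent uniform $k$-bit strings, each with a label $\pm1$. Entering a key returns $(1,0)$ for label $+1$ and $(0,1)$ for label $-1$. Any other string returns $(0,0)$. If two keys coincide, the first takes precedence.

In a fair arm, each entry has one key with a uniform label. A decoy has a uniform sign $z$. Each of its entries has a key labelled $z$ and, independently with probability $\frac12-4\tau$, a second key labelled $-z$.

Take $r=(\frac12-\tau,\frac12-\tau)$. By Hoeffding's inequality, except with probability $(K+2)e^{-2\tau^2K}=o(1)$, some policy through the fair arm attains $r$ and no policy through a decoy attains $r-\tau$.

**The hypotheses of Lemma C.1.** Fix an open wrapper, an arm $a$ and the other arms. Let $\bar V$ be the mean optimal value when $a\sim\mathcal D$, and put $V=\bar V-\zeta/4$. Values lie in $[0,1]$, so (i) holds with $\eta=\zeta/4$.

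Suppose that (ii) fails. Then the set $E$ of fair lists with optimal value above $\bar V+\zeta/4$ has probability greater than $1/(20Q)$. We compare three processes.

*Process 1.* Draw $\xi$ from $\mathcal F$ conditioned on $E$, and run an optimal agent for $\xi$. The expected reward exceeds $\bar V+\zeta/4$. Let the *record* consist of the messages exchanged so far, together with $\xi_s$ for each situation drawn at arm $a$.

The agent's messages depend only on $\xi$ and the record. The wrapper depends on $\xi$ only through recorded entries. Given the record, $\xi$ is therefore independent of the wrapper's private data. We can thus generate the process by drawing each message of the agent from its conditional law $\Lambda$ given the record, and each entry from its conditional law given the record and $s$.

*Process 2.* Use the same law $\Lambda$, extended arbitrarily to impossible records, but draw a fresh fair entry at every situation.

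Let $Z$ be the record in Process 1 just before a given draw, or the final record if that draw does not occur. It has $O(Q+nk)$ bits, so
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\xi\mid Z)\,\|\,\mathcal F\big)\le\ln(20Q)+\mathrm{entropy}(Z)=O(Q+nk).$$
Since $\mathcal F$ is a product law, the divergences of the $K$ individual entries sum to at most this quantity. The next situation is uniform and independent of $Z$. Applying Pinsker's inequality to each of the at most $n$ draws, Processes 1 and 2 differ in total variation by $O\big(n\sqrt{(Q+nk)/K}\big)$.

*Process 3.* Draw a decoy with sign $z$, and use the following agent, which knows the list. Because the wrapper is open, the agent sees each situation when it is drawn. It selects one key of that situation, adds this key and its label to the record, and sends its messages according to $\Lambda$.

Let $g$ be $12\tau$ times the sum of the labels selected so far. Until $|g|$ first exceeds $1/2$, the agent arranges to select label $z$ with probability
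$$\frac12+\frac{6\tau}{1+zg}\ \in\ \Big[\frac12+4\tau,\ 1\Big].$$
This is possible at a new situation: the second key is absent with probability $\frac12+4\tau$, and the agent can randomise when it is present.

Given $z$, the probabilities of $i$ successive labels multiply to $2^{-i}(1+zg)$, where $g$ is evaluated after those labels. Averaging over $z$ gives $2^{-i}$. The selected keys are uniform. Hence Processes 2 and 3 can be coupled to agree until one of three events occurs.

1. A situation repeats. This has probability at most $n^2/K$.
2. The wrapper enters a key that was not selected. Such a key is uniform and has not influenced the run, so this has probability at most $n/K$.
3. The quantity $|g|$ exceeds $1/2$. By the maximal form of Hoeffding's inequality, this has probability at most $2\exp\big(-1/(1152n\tau^2)\big)\le\zeta/8$.

The expected reward of Process 3 is at most $\bar V$. As $n,Q,1/\zeta\le2^{k/20}$, every error term other than $\zeta/8$ is $o(\zeta)$. We obtain $\bar V>\bar V+\zeta/8-o(\zeta)$, which is false for large $k$. Thus (ii) holds.

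For large $k$, Lemma C.1 applies with $\eta=\zeta/4$. The reduction then selects the fair arm with probability less than $1/2$, whereas correctness requires probability at least $2/3-o(1)$. ∎
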